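# On the rank of mixed 0,1 polyhedra with few binary vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornuéjols and Li showed that a mixed 0,1 program with $n$ binary variables can require $n$ rounds of Gomory mixed integer cuts, and never more. This number is the logarithm of the number of binary vectors. What is the maximum rank when the linear relaxation confines the binary variables to a 0,1 polytope with at most $N$ vertices? We show that it is $\sqrt{2N}+O(\log N)$. Pure 0,1 programs can already have rank $\Omega(\sqrt{N/\log N})$. For lift-and-project cuts, the maximum over mixed programs is $N-1$. We also determine the maximum rank of mixed programs over each individual 0,1 polytope: it is the number of yes/no questions, given by integer affine functions, needed to identify a vertex.

**Key words.** mixed integer cut – split cut – rank – 0,1 polytope – decision tree

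## 1. Introduction

Let $P\subseteq[0,1]^n\times R^p_+$ be a rational polyhedron, and consider the mixed 0,1 program $P_I\equiv\{(x,y)\in P\mid x\in Z^n\}$. The program is *pure* if $p=0$. Put $P^0\equiv P$, and let $P^k$ be obtained from $P^{k-1}$ by adding all its Gomory mixed integer cuts. The *mixed integer rank* of $P$ is the least $k$ with $P^k=Conv(P_I)$. It is at most $n$ by a theorem of Balas [2], and Cornuéjols and Li [11] proved that this bound is attained.

In many models, the binary variables obey constraints of their own, such as cardinality or assignment constraints, that describe a 0,1 polytope with far fewer than $2^n$ vertices. We say that $P$ *lies over* a 0,1 polytope $Q\subseteq R^n$ if $x\in Q$ for all $(x,y)\in P$. Suppose that $Q$ has $N$ vertices. Balas's argument then bounds the rank by $N-1$, whereas the example of [11] has rank $\log_2N$. In this note, we show that neither is the right order.

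**Theorem 1.** *Let $N\ge2$. The maximum mixed integer rank of $P$, taken over all $n$ and $p$ and all $P$ lying over a 0,1 polytope with at most $N$ vertices, is strictly between*
$$\sqrt{2N}-\tfrac32\qquad\text{and}\qquad\sqrt{2N}+\tfrac12\log_2N.$$

Our example for the lower bound has one continuous variable. Without it, at most a factor $O(\sqrt{\log N})$ is lost.

**Theorem 2.** *There is a constant $c>0$ such that, for all large $N$, some pure 0,1 program has a relaxation that is contained in a 0,1 polytope with at most $N$ vertices and has mixed integer rank at least $c\sqrt{N/\log N}$.*

Theorem 1 rests on an exact formula for the maximum rank over any given $Q$ (Theorem 3). For the cube, this formula is the theorem of [11].

The closest earlier work is the following. Dey [14] bounded the rank of an intersection cut from below by the logarithm of the number of certain integer points. Basu, Cornuéjols and Margot [4] and Del Pia [13] characterized finite rank by conditions on the faces of lattice-free sets. Theorem 3 is a quantitative counterpart of their results for 0,1 polytopes. Dash and Dubey [12] gave infeasible programs with $O(n)$ constraints and rank $\Omega(n)$, and Bhardwaj and Narayanan [6] bounded the rank of pure integer programs by a polynomial in the input length. In terms of $N$, we know of no earlier upper bound that is sublinear, and no earlier lower bound that is superlogarithmic.

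## 2. Split cuts and queries

For a convex set $C$ and $(\pi,\pi_0)\in Z^{n+1}$, let $\Pi(C)$ be the convex hull of the points of $C$ that satisfy the disjunction
$$\pi x\le\pi_0\quad\text{or}\quad\pi x\ge\pi_0+1.\tag{1}$$
By the equivalence between mixed integer cuts and split cuts [18], [11, Theorem 2], $P^k$ is the intersection of the sets $\Pi(P^{k-1})$ over all $(\pi,\pi_0)$. Note that $(-\pi,-\pi_0-1)$ gives the same disjunction. We use two elementary facts.

**(A)** Let $C$ lie over $Q$ and let $F$ be a face of $Q$. Every point of $\Pi(C)$ over $F$ is a convex combination of points of $C$ that lie over $F$ and satisfy (1).

**(B)** If a point $v$ satisfies $\pi x\le\pi_0-1$ or $\pi x\ge\pi_0+2$, then for every point $w$, either $w$ or $\frac12(v+w)$ satisfies (1).

A *query* for a 0,1 polytope $F$ is a pair $(\pi,\pi_0)\in Z^{n+1}$ such that $\pi x$ takes exactly the two values $\pi_0$ and $\pi_0+1$ on the vertices of $F$. The two resulting faces $F'$ and $F''$ are its *sides*. Define the *depth* of $F$ by $d(F)\equiv0$ if $F$ is a point, and otherwise by
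$$d(F)\equiv1+\min\ \max\{d(F'),d(F'')\},\tag{2}$$
where the minimum is over all queries for $F$. Every coordinate that is not constant on $F$ gives a query, so the depth is finite.

**Theorem 3.** *For every 0,1 polytope $Q$, the maximum mixed integer rank of a polyhedron lying over $Q$ equals $d(Q)$. It is attained with one continuous variable.*

Let $P$ lie over $Q$. Call a face $F$ of $Q$ *settled* if all points of $P$ over $F$ belong to $Conv(P_I)$. Every vertex is settled. Put $d_P(F)\equiv0$ for settled faces, and define $d_P$ by the recursion (2) for the others. By induction, $d_P\le d$.

**Lemma 1.** *The mixed integer rank of $P$ is at most $d_P(Q)$.*

*Proof.* We show by induction on $k$ that, if $d_P(F)\le k$, all points of $P^k$ over $F$ belong to $Conv(P_I)$. This is clear when $F$ is settled. Otherwise, take a query whose two sides have $d_P\le k-1$. By (A), a point of $P^k$ over $F$ is a convex combination of points of $P^{k-1}$ over these sides. □

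The next proof refines the argument by which Cook, Kannan and Schrijver [10] obtained a program of infinite rank. Let $V$ be the vertex set of $Q$, let $N\equiv|V|$, and let $c_F$ be the average of the vertices of a face $F$.

**Lemma 2.** *If $p=1$ and $P_I=V\times\{0\}$, then the mixed integer rank of $P$ equals $d_P(Q)$.*

*Proof.* Every vertex of $F$ has weight at least $1/N$ in $c_F$. So for each $u\in F$ there is $u'\in F$ with $c_F=\frac1Nu+(1-\frac1N)u'$. This gives a third fact.

**(C)** A convex set that contains $F\times\{0\}$ and a point $(u,h)$ with $u\in F$ also contains $(c_F,h')$ for $0\le h'\le h/N$.

By (C), there is $h_0>0$ such that $(c_F,h_0)\in P$ for all unsettled faces $F$. Put $h_k\equiv h_0/(2N)^k$. We claim that
$$d_P(F)>k\quad\text{implies}\quad(c_F,h_k)\in P^k.\tag{3}$$
Let $k\ge1$, assume (3) for $k-1$, and let $d_P(F)>k$. Fix $(\pi,\pi_0)$. The set $\Pi(P^{k-1})$ contains $F\times\{0\}$. By (C), it is enough to find a point of $P^{k-1}$ over $F$ that satisfies (1) and has $y\ge h_{k-1}/2$. There are three cases.

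- Some vertex $v$ of $F$ has $\pi v\notin\{\pi_0,\pi_0+1\}$. Apply (B) to $(v,0)$ and $(c_F,h_{k-1})$.
- The function $\pi x$ is constant on $F$. Its value is an integer, so $(c_F,h_{k-1})$ satisfies (1).
- The pair $(\pi,\pi_0)$ is a query for $F$. Then one side $F'$ has $d_P(F')>k-1$, and we take $(c_{F'},h_{k-1})$.

This proves (3). Hence $P^k\ne Q\times\{0\}$ for $k<d_P(Q)$, and Lemma 1 gives equality. □

*Proof of Theorem 3.* The upper bound follows from Lemma 1. For the lower bound, let $P$ be the convex hull of $V\times\{0\}$ and the points $(c_E,1)$, where $E$ ranges over the edges of $Q$. Then $P_I=V\times\{0\}$ and only the vertices are settled. So $d_P=d$, and Lemma 2 applies. □

The example of [11] is infeasible, and for infeasible programs the logarithm is the right answer. The proof is the halving argument familiar from tree-like resolution [5].

**Theorem 4.** *If $P_I=\emptyset$ and $P$ lies over a 0,1 polytope with at most $N$ vertices, then its mixed integer rank is at most $\lfloor\log_2N\rfloor$. This bound is attained.*

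*Proof.* We show that $P^k$ has no point over a face $F$ with fewer than $2^{k+1}$ vertices. For $k=0$, this holds because $P_I=\emptyset$. Let $k\ge1$. If $x_j$ is not constant on $F$, one of its two sides has fewer than $2^k$ vertices, so $P^{k-1}$ has no point over that side. By (A), $x_j$ is integer at every point of $P^k$ over $F$. As this holds for all $j$, there is no such point. The example of [11] with $n=\lfloor\log_2N\rfloor$ attains the bound. □

## 3. Proof of Theorem 1

For the lower bound, consider
$$P\equiv\Big\{(x,y)\in R^n_+\times R_+\ \Big|\ y\le\sum_{j=1}^nx_j\le2,\quad x_j+y\le1\ \text{ for }j=1,\dots,n\Big\}.$$
It lies over $Q\equiv\{x\in[0,1]^n\mid\sum_jx_j\le2\}$, a 0,1 polytope with $1+n(n+1)/2$ vertices. Moreover $P_I=V\times\{0\}$.

For $S\subseteq\{1,\dots,n\}$, let $F_S$ be the face of $Q$ on which $x_j=0$ for all $j\notin S$. If $S\neq\emptyset$, then $F_S$ is unsettled, since $(\frac12e_j,\frac12)\in P$. Consider a query for $F_S$. The origin is a vertex, so we may assume $\pi_0=0$. The vertices $e_j$ show that $\pi_j\in\{0,1\}$ for $j\in S$. The vertices $e_i+e_j$ show that only one of these coefficients is 1. So one side of the query has the form $F_{S\setminus\{j\}}$.

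By induction, $d_P(F_S)\ge|S|$, and Lemma 2 shows that $P$ has rank $n$. Take the largest $n$ with $1+n(n+1)/2\le N$. Then $(n+1)(n+2)\ge2N$, and so $n>\sqrt{2N}-\frac32$.

For the upper bound, let $Q$ be any 0,1 polytope. Each nonconstant coordinate divides its vertices into two sets. Call the smaller one a *minority set*, breaking ties arbitrarily. Let $t(Q)$ be the largest size of a minority set, with $t(Q)\equiv0$ if $Q$ is a point.

The indicator of a minority set is $x_j$ or $1-x_j$. Therefore the indicator of a union of disjoint minority sets is an integer affine function. Such a union can be grown until it contains about half of the vertices or meets every minority set. A similar alternative underlies the sunflower lemma [15].

**Lemma 3.** *If a 0,1 polytope $Q$ has exactly $N$ vertices, there is an integer $k$ with $0\le k\le t(Q)$ and*
$$N\ \ge\ \frac{k(k+1)}2+2^{\,d(Q)-k}.\tag{4}$$

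*Proof.* We use induction on $N$. For $N=1$, take $k=0$. Let $N\ge2$, $t\equiv t(Q)$ and $d\equiv d(Q)$.

Start with a minority set $U$ of size $t$. As long as $|U|<(N-t)/2$ and some minority set is disjoint from $U$, add that set to $U$. At the end,
$$t\le|U|\le\frac{N+t}2\qquad\text{and}\qquad N-|U|\ge t.\tag{5}$$
If nothing was added, the last inequality holds because $t\le N/2$. If something was added, it holds because $t<(N-t)/2\le N-|U|$.

Thus $U$ and its complement are the vertex sets of the two sides of a query. One side $Q'$ has $d(Q')\ge d-1$. Let $N'$ be its number of vertices. By (5), $N\ge N'+t$. Also $t(Q')\le t$. By induction, there is $k'$ with $0\le k'\le t(Q')$ and
$$N'\ge\frac{k'(k'+1)}2+2^{\,d-1-k'}.$$

If $k'<t$, then $N\ge N'+k'+1$, and (4) holds with $k=k'+1$.

Now suppose that $k'=t$, so that $t(Q')=t$. We claim that $N'\le(N+t)/2$. If $U$ is the vertex set of $Q'$, this is part of (5). Otherwise, some coordinate takes each of its two values on at least $t$ vertices outside $U$. Its minority set in $Q$ has at most $t$ elements, so it is disjoint from $U$. The construction of $U$ therefore stopped with $|U|\ge(N-t)/2$, which proves the claim. Consequently
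$$N\ \ge\ 2N'-t\ \ge\ t^2+2^{\,d-t}\ \ge\ \frac{t(t+1)}2+2^{\,d-t},$$
and (4) holds with $k=t$. □

Put $\tau\equiv\sqrt{2N}$ and $s\equiv\tau-k$. By (4), $s>0$ and $2^{d(Q)-k}\le(\tau^2-k^2)/2\le\tau s$. Since $s-\log_2s>\frac12$ for all $s>0$,
$$d(Q)\ \le\ \tau+\log_2\tau-(s-\log_2s)\ <\ \sqrt{2N}+\tfrac12\log_2N.$$
The right-hand side increases with $N$, so Theorem 3 gives the upper bound in Theorem 1. □

## 4. Proof of Theorem 2

A continuous variable can be imitated by an integer linear function with a very large range. This was done for the example of [10] in [8], using a general integer variable. Here the function must live on a 0,1 polytope with few vertices, and it must keep its large range after many queries. We first construct a small set system on which queries make slow progress.

Let $\mathcal A$ be a family of subsets of a finite set $\Gamma$. A sequence $T_1,\dots,T_j$ of disjoint, possibly empty, subsets of $\Gamma$ is *legal* if, for each $i$, no member of $\mathcal A$ disjoint from $T_1\cup\dots\cup T_{i-1}$ contains two elements of $T_i$.

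**Lemma 4.** *For every integer $K\ge2$ and nonempty $\Gamma$, there is a family $\mathcal A$ of at most $\lceil22K^2\ln(K|\Gamma|)\rceil$ sets for which every legal sequence of length at most $K$ covers fewer than $2K$ elements.*

*Proof.* By truncating sequences and appending empty sets, it is enough to exclude those of length $K$ that cover exactly $2K$ elements. There are at most $(K|\Gamma|)^{2K}$ of them. Fix one. At least $\sum_i(|T_i|-1)=K$ pairs of elements lie in a common $T_i$.

Let a random set $A$ contain each element independently with probability $1/(2K)$. The probability that $A\cap\bigcup_iT_i$ is exactly one of these pairs is at least
$$\frac K{(2K)^2}\Big(1-\frac1{2K}\Big)^{2K-2}\ge\frac1{4eK}.$$
Such a set makes the sequence illegal. With $m$ independent sets, the expected number of these sequences that remain legal is at most $(K|\Gamma|)^{2K}e^{-m/(4eK)}$. Since $8e<22$, this is less than 1 for the stated number of sets. □

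Let $K$ be large, and put $L\equiv\lceil3K\log_2K\rceil$ and $B\equiv8K+1$. For each $i=1,\dots,B$, introduce new coordinates with unit vectors
$$\alpha^i_l\ \ (0\le l\le L+B),\qquad\beta^i_l\ \ (1\le l\le L+B),\qquad\gamma^i_l\ \ (1\le l\le L).$$
Put $\gamma^i_l\equiv0$ for $l>L$, and $a^i\equiv\alpha^i_L$. The *generators* are the 0,1 vectors of the following four types:

1. $\alpha^i_{l-1}+\beta^i_l$, for $1\le l\le L+B$;
2. $\alpha^i_{l-1}+\gamma^i_l$, for $1\le l\le L$;
3. $\alpha^i_l+\beta^i_l+\gamma^i_l$, for $1\le l\le L+B$;
4. $\alpha^i_{L+j}+\beta^j_{L+i}$, for $i\ne j$.

The generators of the first three types with superscript $i$ form *block $i$*. The generator of type 4 is the *link $(i,j)$*. Generators of the same type have disjoint supports. We need three properties.

(i) If an integer vector $\pi$ is orthogonal to block $i$, then $\pi a^i$ is a multiple of $2^L$. Indeed, $\pi\alpha^i_l=2\pi\alpha^i_{l-1}$ for $1\le l\le L$.

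(ii) Some vector $\sigma$ is orthogonal to all generators and has $\sigma a^i=2^L$ for all $i$. Take $\sigma\alpha^i_l=2^{\min\{l,L\}}$ and $\sigma\beta^i_l=-\sigma\alpha^i_{l-1}$, and let $\sigma\gamma^i_l=\sigma\beta^i_l$ for $l\le L$.

(iii) For $i\neq j$, the vector $a^i-a^j$ is an alternating sum of an even number of distinct generators, taken from blocks $i$ and $j$ and the link $(i,j)$. These generators are the sums of consecutive terms in
$$\alpha^i_L,\ \beta^i_{L+1},\ \alpha^i_{L+1},\ \dots,\ \alpha^i_{L+j},\ \beta^j_{L+i},\ \alpha^j_{L+i-1},\ \dots,\ \alpha^j_L.$$

Apply Lemma 4 to the generators of each type, and add the empty set and all singletons to each of the four families. The conclusion of the lemma still holds. For each member of each family, form the sum of its generators. Let $W$ be the resulting set of 0,1 vectors, and $M\equiv|W|$. Then $W$ contains the origin and all generators, and $M=O(K^2\log K)$. Put $\epsilon_k\equiv(6M)^{-k-1}$. For large $K$ we have $6M\le K^3$, and hence
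$$\epsilon_k2^L\ge1\qquad\text{for }k<K.\tag{6}$$

Define
$$Q\equiv Conv\big(W\cup\{a^1,\dots,a^B\}\big),\qquad P\equiv Conv\big(W\cup\{\tfrac12a^1,\dots,\tfrac12a^B\}\big).$$
Then $P\subseteq Q$, and $Q$ has $O(K^2\log K)$ vertices. Every integer point of $P$ is a vertex of $Q$, and $a^i\notin P$ by (ii). Thus $P_I=W$.

A set $J$ of generators has *age* $j$ if, for each type, its elements of that type form the union of a legal sequence of length $j$. A set of age $j$ also has age $j+1$. If $j\le K$, then $|J|<8K$. Let $W_J\subseteq W$ consist of the sums of the members disjoint from $J$, and let $c_J$ be the average of the points of $W_J$.

**Lemma 5.** *Let $0\le k\le K$. If $J$ has age $K-k$ and is disjoint from block $i$, then $P^k$ contains*
$$w_k(J,i)\equiv\epsilon_ka^i+(1-\epsilon_k)c_J.$$

*Proof.* We begin with a substitute for (C).

**(D)** Suppose that $j=i$, or that $J$ contains neither the link $(i,j)$ nor a generator of block $j$. If a convex set contains $W_J$ and a point $z=\epsilon a^j+(1-\epsilon)u$, where $0<\epsilon\le1$ and $u\in Conv(W_J)$, then it contains $\epsilon'a^i+(1-\epsilon')c_J$ for $0\le\epsilon'\le\epsilon/(3M)$.

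To see this, put $\lambda\equiv\epsilon'/\epsilon$ and write the last point as
$$\lambda z+\big[(1-\epsilon')c_J-\lambda(1-\epsilon)u+\epsilon'(a^i-a^j)\big].$$
By (iii), the bracket is a linear combination of the points of $W_J$ whose coefficients sum to $1-\lambda$. Each coefficient is at least $(1-\epsilon')/M-\lambda-\epsilon'\ge1/M-3\lambda\ge0$. This proves (D).

We now use induction on $k$. For $k=0$, apply (D) to $P$ and $z=\frac12a^i$. Let $k\ge1$, fix $(\pi,\pi_0)$, and put $\Pi\equiv\Pi(P^{k-1})$. This set contains $W$. We must show that it contains $w_k(J,i)$.

Suppose first that some $v\in W_J$ has $\pi v\notin\{\pi_0,\pi_0+1\}$. By induction, $w\equiv w_{k-1}(J,i)\in P^{k-1}$. By (B), $\Pi$ contains $w$ or $\frac12(v+w)$. Now (D), with $j=i$ and $\epsilon\ge\epsilon_{k-1}/2$, gives $w_k(J,i)\in\Pi$.

Otherwise, since $0\in W_J$, we may assume that $\pi_0=0$ and $\pi v\in\{0,1\}$ for all $v\in W_J$. Let $T$ be the set of generators $g\notin J$ with $\pi g=1$. All other generators outside $J$ have $\pi g=0$. A member of one of the four families that is disjoint from $J$ cannot contain two elements of $T$, as $\pi$ would be at least 2 on its sum. Therefore $J'\equiv J\cup T$ has age $K-k+1$.

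Since $|J'|<B-1$, there is $j\ne i$ such that $J'$ contains neither the link $(i,j)$ nor a generator of block $j$. By induction, $z\equiv w_{k-1}(J',j)\in P^{k-1}$. The vector $\pi$ is orthogonal to $W_{J'}$, and in particular to block $j$. By (i) and (6), $\pi z=\epsilon_{k-1}\pi a^j$ is zero or has absolute value at least 1. So $z$ satisfies (1) and belongs to $\Pi$. Again (D) gives $w_k(J,i)\in\Pi$. □

By Lemma 5, $P^K$ contains $w_K(\emptyset,1)$. The function $\sigma x$ is positive at this point and vanishes on $P_I$. So the rank of $P$ exceeds $K$. For $K=\lfloor c\sqrt{N/\log N}\rfloor$ with $c$ small enough, $Q$ has at most $N$ vertices. Theorem 2 follows. □

## 5. Assignments and trees

Theorem 3 turns the worst-case rank of a class of models into a combinatorial search problem. We give three examples. The last two polytopes both have $m^{m-2}$ vertices, so they show that the choice of binary variables matters.

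**Theorem 5.** *Let $m\ge4$. The maximum mixed integer rank of a polyhedron lying over $Q$ is*

(a) *$m\log_2m+O(m)$, if $Q$ is the $m\times m$ assignment polytope;*

(b) *$m\log_2m+O(m)$, if $Q$ is the polytope of spanning arborescences with a given root in the complete digraph on $m$ nodes;*

(c) *$\binom m2-O(m)$, if $Q$ is the spanning tree polytope of the complete graph on $m$ nodes.*

*Proof.* By (2), $d(Q)\ge\log_2N$, which gives the lower bounds in (a) and (b). If exactly one of $q$ given variables equals 1, then $\lceil\log_2q\rceil$ queries find it by bisection. Apply this to each row in (a), and to the arcs entering each nonroot node in (b).

In (c), the upper bound is the number of variables. For the lower bound, we use the matroid terminology of [19]. We show by induction that the base polytope of a 3-connected graphic matroid $\mathcal M$, with ground set $E$ and rank function $r$, has depth at least $|E|-2r(E)-1$. This is trivial for $|E|\le3$. So let $\mathcal M$ be the cycle matroid of a simple 3-connected graph $H$.

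For an integer vector $\pi$, put $S_\theta\equiv\{e\mid\pi_e\ge\theta\}$. By the greedy algorithm, the largest and smallest weights of a base differ by
$$\sum_{\theta\in Z}\big(r(S_\theta)+r(E\setminus S_\theta)-r(E)\big).$$
By 3-connectivity, each term is at least $\min\{|S_\theta|,|E\setminus S_\theta|,2\}$. For a query, the sum is 1. Hence its sides correspond to $\mathcal M\backslash e$ and $\mathcal M/e$ for some edge $e$.

Minors correspond to faces, and by Theorem 3 the depth of a face is at most that of the polytope. It is therefore enough to find a 3-connected minor of $\mathcal M\backslash e$ or $\mathcal M/e$ in which $|E|-2r(E)$ has dropped by at most 1.

If $e$ lies in at least three triangles, then $H-e$ is 3-connected, and we take $\mathcal M\backslash e$. Otherwise, the simplification of $\mathcal M/e$ has at least $|E|-3$ elements and rank $r(E)-1$. The cosimplification of $\mathcal M\backslash e$ has corank $|E|-r(E)-1$ and rank at most $r(E)$. In both, the drop is at most 1, and Bixby's lemma [7] states that one of the two is 3-connected. □

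## 6. Concluding remarks

Over the cube, the mixed integer, lift-and-project [3] and semi-definite [17] procedures all have maximum rank $n$; see [9], [11], [16]. Over other 0,1 polytopes, they separate.

The *lift-and-project closure* of a convex set $C$ uses only the disjunctions $x_j\le0$ or $x_j\ge1$. In the *semi-definite closure*, we impose semi-definiteness on the binary variables only. Thus $(x,y)\in C$ belongs to it if there is a positive semi-definite matrix $Y$, indexed by $0,\dots,n$, such that:

- $Ye_0=\mathrm{diag}(Y)=(1,x)$;
- for each $j\geq1$, the vector $(1,x,y)$ is the sum of two vectors of the cone generated by $\{1\}\times C$ whose first $n+1$ components are $Ye_j$ and $Y(e_0-e_j)$.

This closure is contained in the lift-and-project closure. As in [11], its intersection with the split closure defines the *mixed integer + semi-definite* procedure.

Let $D(Q)$ be defined by (2) with coordinate queries only. It is the number of membership queries needed to learn a vertex of $Q$, in the sense of Angluin [1].

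**Theorem 6.** *With these definitions, the maximum lift-and-project rank and the maximum semi-definite rank of a polyhedron lying over $Q$ both equal $D(Q)$. The maximum mixed integer + semi-definite rank equals $d(Q)$.*

*Proof.* The proof of Lemma 1 gives the upper bounds. For the lower bounds, take $P$ as in the proof of Theorem 3 and repeat the induction for (3). Use the depth $D$ for the semi-definite procedure and $d$ for the combined one. The only new point to check is that, when $F$ has depth greater than $k$, the point $(c_F,h_k)$ is in the semi-definite closure of the set $C$ obtained after $k-1$ rounds.

Let $Y$ be the average of $(1,v)(1,v)^T$ over the vertices $v$ of $F$. If $x_j$ is constant on $F$, use the two vectors $(1,c_F,h_k)$ and $0$. Otherwise, one side $F'$ of $x_j$ has depth greater than $k-1$. It contains a fraction $\mu\ge1/N$ of the vertices of $F$, and
$$(1,c_F,h_k)=\mu\,(1,c_{F'},h_k/\mu)+(1-\mu)\,(1,c_{F''},0).$$
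Since $h_k/\mu\le h_{k-1}$, this is the required decomposition. □

Every query discards a vertex, so $D(Q)\le N-1$. Equality holds for $Conv(0,e_1,\dots,e_{N-1})$, where each coordinate query separates a single vertex from the others. Table 1 collects the resulting bounds. Its last column follows from the proof of Theorem 4, which uses only coordinate disjunctions, and from [11, Theorem 5].

| Procedure | Over $Q$ | At most $N$ vertices | At most $N$ vertices and $P_I=\emptyset$ |
|---|---|---|---|
| lift-and-project | $D(Q)$ | $N-1$ | $\lfloor\log_2N\rfloor$ |
| semi-definite | $D(Q)$ | $N-1$ | $\lfloor\log_2N\rfloor$ |
| mixed integer | $d(Q)$ | $\sqrt{2N}+O(\log N)$ | $\lfloor\log_2N\rfloor$ |
| mixed integer + semi-definite | $d(Q)$ | $\sqrt{2N}+O(\log N)$ | $\lfloor\log_2N\rfloor$ |

**Table 1.** Maximum rank of mixed 0,1 programs over a 0,1 polytope

We do not know whether the logarithmic term in Theorem 1 is needed, or whether the factor $\sqrt{\log N}$ in Theorem 2 can be removed.
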